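# On the identification of probability distributions from the maximum and the minimum of independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kotlarski (1978) showed that the joint distribution of $(\max(X,Z),\min(Y,Z))$ identifies the distributions of independent $X,Y,Z$ once one quantile of $Z$ is known. We study
$$(U,V)=(\max(X,Z_1,\dots,Z_n),\ \min(Y,Z_1,\dots,Z_n)),$$
with or without $X$ and $Y$, where $n$ is unknown and the distributions are continuous and share an interval of support. The law of $(U,V)$ always determines $n$. It determines all the distributions up to a number of choices bounded in terms of $n$ alone, Kotlarski's normalization being needed only when $X$ and $Y$ are present. Uniqueness can fail only when the distribution functions satisfy algebraic relations. For three analytic distribution functions we list the exceptions, which include an elliptic family. We also prove generic identifiability from any two order statistics.

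**Keywords:** Kotlarski's lemma; Identifiability; Characterization; Maxima; Minima; Order statistics.

**MSC 2020:** Primary 62E10; Secondary 62G30, 39B22.

## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent random variables with distribution functions $F_1,\dots,F_n$. Their maximum reveals only the product $F_1\cdots F_n$. This identifies the factors within certain parametric families (Anderson and Ghurye (1977)), but in general it does not even identify $n$. We ask what is determined when the minimum is observed as well.

Klebanov (1973) showed, under a support condition, that $(\max_j a_jZ_j,\max_j b_jZ_j)$ identifies the $F_j$ when the coefficients are known and positive and the ratios $a_j/b_j$ are distinct. Prakasa Rao (2024), following Kotlarski (1978), considered
$$(\max(X,aZ_1,bZ_2),\ \max(Y,cZ_1,dZ_2))$$
when each $Z_j$ enters both maxima with the same sign. Opposite signs, $a=b=1$ and $c=d=-1$, lead to a maximum and a minimum. The coefficients then do nothing to tell the components apart.

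For one common component this problem was solved by Kotlarski (1978), and Prakasa Rao (2023) gave a version for dependent variables. For the maximum and minimum of two variables, Hlibiciuc and Leahu (2026, Theorem 4.1) prove uniqueness up to order. For general $n$, the identification results for asymmetric auctions of Athey and Haile (2002) and Lamy (2012) use, respectively, bidders' identities and all $n$ order statistics.

We show that the two unlabelled extremes determine any number of distributions up to boundedly many choices (Theorem 2.2). Theorem 3.1 gives a criterion for uniqueness. Neither result assumes smoothness. Theorem 4.1 describes how uniqueness fails for three analytic components, and Theorem 5.1 treats other pairs of order statistics.

## 2 Identifiability by maximum and minimum up to finitely many choices

Fix an interval $I=(t_-,t_+)$, possibly unbounded. Let $\mathcal D$ be the class of distribution functions which are continuous and strictly increasing on $I$, with limits $0$ and $1$ at its ends. The case of one common component is as follows; see Kotlarski (1978) or Prakasa Rao (1992), Theorem 2.4.1.

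**Theorem 2.1:** (Kotlarski) Let $X,Y,Z$ be independent with distribution functions in $\mathcal D$, and let $P(Z\le t_0)$ be known for some $t_0\in I$. Then the law of $(\max(X,Z),\min(Y,Z))$ determines the three distributions.

Let $X,Y,Z_1,\dots,Z_n$ be independent with distribution functions $F_X,F_Y,F_1,\dots,F_n$ in $\mathcal D$. We consider two models:
$$\text{(A)}\qquad U=\max(Z_1,\dots,Z_n),\quad V=\min(Z_1,\dots,Z_n);$$
$$\text{(B)}\qquad U=\max(X,Z_1,\dots,Z_n),\quad V=\min(Y,Z_1,\dots,Z_n).$$

An *alternative* is a tuple $G=(G_1,\dots,G_m)$, $m\ge1$, of distribution functions for independent common components which produces the same law of $(U,V)$. In model (A) the $G_k$ are arbitrary. In model (B) they lie in $\mathcal D$, and $F_X,F_Y$ may be replaced by other members $G_X,G_Y$ of $\mathcal D$.

Two members $H,H'$ of $\mathcal D$ have *proportional odds* if
$$H'=\frac{cH}{1+(c-1)H}\quad\text{for some }c>0.$$
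This holds exactly when $H'$ is a Möbius (fractional linear) function of $H$, because such a function must fix $0$ and $1$. One value $H'(t_0)$, $t_0\in I$, determines $c$.

**Theorem 2.2:** For every $n$ there is an integer $B(n)$ with the following properties.

(i) In both models, every alternative has $m=n$.

(ii) In model (A), there are at most $B(n)$ alternatives.

(iii) In model (B), there are at most $B(n)$ alternatives when functions with proportional odds are regarded as the same. If the values $G_k(t_0)$ are prescribed at some $t_0\in I$, there are at most $B(n)$ choices for all $n+2$ distributions.

The proof rests on three lemmas. For any tuple of functions, write
$$\Delta_F(s,t)=\prod_j\bigl(F_j(t)-F_j(s)\bigr).$$
Computing $P(V>s,\,U\le t)$ in two ways gives
$$\Delta_F(s,t)=\alpha(t)\beta(s)\Delta_G(s,t),\qquad s<t,\quad s,t\in I. \tag{2.1}$$
Here $\alpha=\beta=1$ in model (A). In model (B), $\alpha=G_X/F_X$ and $\beta=(1-G_Y)/(1-F_Y)$.

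The $G_k$ belong to $\mathcal D$ in model (A) too. By (2.1) they are strictly increasing, and hence positive, on $I$. The identities $\prod G_k=\prod F_j$ and $\prod(1-G_k)=\prod(1-F_j)$ then exclude jumps and give the limits at the ends.

Fix distinct $t_0,t_1,t_2\in I$ and put $E=I\setminus\{t_0\}$. Let $f_j$ be the Möbius function of $F_j$ taking the values $\infty,0,1$ at $t_0,t_1,t_2$. Define $g_k$ from $G_k$ in the same way. These functions are continuous and injective on $E$.

**Lemma 2.3:** We have
$$\Delta_f(s,t)^2=\Delta_g(s,t)^2,\qquad s,t\in E. \tag{2.2}$$
If $m=n$, then $\Delta_f=\Delta_g$.

**Proof:** The difference of the two sides of (2.1) is a scalar product $\langle u(s),v(t)\rangle$ of finite-dimensional vectors. Let $p\in I$. For $\varepsilon$ small enough, the span of $\{u(s):p<s<t\}$ is the same for all $t\in(p,p+\varepsilon]$. Since $v(t)$ is orthogonal to this span, (2.1) holds for all $s,t\in(p,p+\varepsilon)$, in either order. Using the spans of $v$, we get the same conclusion to the left of $p$.

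Interchanging $s$ and $t$ and taking absolute values, we find that $\alpha/\beta$ is constant on each of these two intervals. By continuity it is locally constant, and hence constant on $I$. Thus $\alpha(t)\beta(s)=h(s)h(t)$ for a positive function $h$. It follows that $\Delta_F(s,t)=\pm h(s)h(t)\Delta_G(s,t)$ for all $s,t\in I$, with the plus sign throughout if $m=n$.

Since $f_j$ is an affine function of $1/(F_j-F_j(t_0))$,
$$\Delta_f(s,t)=\text{const}\cdot\frac{\Delta_F(s,t)}{\Delta_F(t_0,s)\,\Delta_F(t_0,t)}, \tag{2.3}$$
and likewise for $g$. The factors $h(s)$ and $h(t)$ therefore cancel in $\Delta_f/\Delta_g$. The remaining constant is fixed by $\Delta_f(t_1,t_2)=\Delta_g(t_1,t_2)=1$. ∎

In the next two lemmas, $E$ is any infinite set and $f_1,\dots,f_n,g_1,\dots,g_m$ are any injective maps $E\to\mathbb C$ satisfying (2.2). Put $\gamma(t)=(f(t),g(t))$, and let $\mathcal V\subset\mathbb C^{n+m}$ be the Zariski closure of $\gamma(E)$. We also write $f_j,g_k$ for the coordinate functions on $\mathcal V$.

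Let $\mathcal W\subset\mathcal V$ be an irreducible subvariety containing infinitely many of the points $\gamma(t)$. Any component of $\mathcal V$ of positive dimension is an example. No coordinate is constant on $\mathcal W$. Hence the smooth points of $\mathcal W$ at which none of the differentials $df_j,dg_k$ vanishes form a dense Zariski open set $\mathcal W^\circ$.

**Lemma 2.4:** For $x\in\mathcal W^\circ$ and $y\in\mathcal V$,
$$\#\{j:f_j(x)=f_j(y)\}=\#\{k:g_k(x)=g_k(y)\}. \tag{2.4}$$
In particular $m=n$, and $f(x)=f(y)$ implies $x=y$.

**Proof:** Equation (2.2) is polynomial in $\gamma(s)$ and $\gamma(t)$, so it extends to $\mathcal V\times\mathcal V$. Thus
$$\prod_j(f_j-f_j(y))^2=\prod_k(g_k-g_k(y))^2\quad\text{on }\mathcal W.$$
Each difference which vanishes at $x$ does so to order exactly one. Comparing orders at $x$ gives (2.4). Taking $y=x$ gives $m=n$, and the last assertion follows. ∎

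**Lemma 2.5:** There is an integer $B(n)$ with the following property. Fix $E$, $f=(f_1,\dots,f_n)$ and distinct $t_1,t_2\in E$. Among any $B(n)+1$ solutions $g$ of (2.2) with $g_k(t_1)=0$ and $g_k(t_2)=1$ for all $k$, two agree outside a finite subset of $E$.

**Proof:** *Step 1. For each $t$, the value $g(t)$ lies in a finite set $\Sigma_t$ which does not depend on $g$.*

Fix a component $\mathcal V_0$ of positive dimension of the Zariski closure of $f(E)$, and a normal projective variety $\mathcal M$ birational to it. For a given solution $g$, some component $\mathcal W$ of $\mathcal V$ projects onto a dense subset of $\mathcal V_0$. By Lemma 2.4 the projection is injective on $\mathcal W^\circ$, so it is birational. Thus the $g_k$ become nonconstant rational functions on the fixed variety $\mathcal M$, and there
$$\prod_j(f_j-f_j(t))^2=\prod_k(g_k-g_k(t))^2,\qquad t\in E. \tag{2.5}$$

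For a prime divisor $D$ and a nonconstant rational function $u$, we have $\operatorname{ord}_D(u-c)=\min(\operatorname{ord}_Du,0)$ for all constants $c$ but at most one. By injectivity we can choose $t$ in (2.5) so that no exceptional constant occurs. This gives
$$\sum_j\min(\operatorname{ord}_Df_j,0)=\sum_k\min(\operatorname{ord}_Dg_k,0).$$
So the polar divisors of the $g_k$ have the same sum as those of the $f_j$. Subtracting a constant does not change a polar divisor. Hence, by (2.5), for *every* $t$ the zero divisors of the $g_k-g_k(t)$ have the same sum $D_t$ as those of the $f_j-f_j(t)$.

Taking $t=t_1$, we see that the divisor of $g_k$ has finitely many possible values. Thus $g_k=\lambda u$, where $\lambda\ne0$ is a constant and $u$ belongs to a finite list independent of $g$. For any $t$, the nonconstant function $g_k-g_k(t)$ vanishes on some prime divisor. So $g_k(t)/\lambda$ is the constant value of $u$ on one of the finitely many components of $D_t$. At $t=t_2$ this leaves finitely many values of $\lambda$. It then leaves finitely many values of $g_k(t)$ for every $t$.

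*Step 2. There is no infinite sequence of solutions any two of which differ on an infinite set.*

Such a sequence would have a cluster point $g^*$ in the compact space $\prod_t\Sigma_t$. On any finite subset of $E$, infinitely many terms agree with $g^*$. Hence $g^*$ satisfies (2.2), and so its coordinates are injective.

Choose a finite $T\subset E$ such that every polynomial of degree at most $2n$ vanishing on $g^*(T)$ vanishes on $g^*(E)$. Let $g$ be a term which agrees with $g^*$ on $T$. For each $t\in E$, the equality
$$\prod_k(x_k-g_k(t))^2=\prod_k(x_k-g_k^*(t))^2 \tag{2.6}$$
holds at $x=g^*(s)$, $s\in T$, where both sides equal $\Delta_f(s,t)^2$. Therefore it holds on the Zariski closure of $g^*(E)$.

Suppose that $E'=\{t:g(t)\ne g^*(t)\}$ is infinite. Take a component of positive dimension of the Zariski closure of $g^*(E')$. The points of $g^*(E')$ lying in it are dense in it. So for some $t\in E'$, the point $g^*(t)$ is a smooth point of this component at which no $dx_k$ vanishes. The right side of (2.6) vanishes there to order $2n$. The left side can do so only if $g(t)=g^*(t)$, a contradiction.

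Thus infinitely many terms agree with $g^*$ outside finite sets. Any two of them contradict the choice of the sequence.

*Step 3. The bound depends only on $n$.*

Otherwise, for every $i$ there are data $E_i,f^i,t_1^i,t_2^i$ and solutions $g^{i,1},\dots,g^{i,i}$ which pairwise differ on infinite sets. Take ultraproducts along a nonprincipal ultrafilter on $\mathbb N$. The ultrapower of $\mathbb C$ is algebraically closed, of characteristic zero and of the cardinality of the continuum. It is therefore isomorphic to $\mathbb C$.

The $f^i$ define a tuple of injective functions on the ultraproduct of the $E_i$. For each $l$, the $g^{i,l}$, $i\ge l$, define a normalized solution of (2.2) for this tuple. Any two of these solutions differ at more than $N$ points for every $N$, since this is true in almost every factor. This contradicts Step 2. ∎

**Proof of Theorem 2.2:** Lemmas 2.3 and 2.4 give (i).

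For (ii), apply Lemma 2.5 directly to $F$ and $G$, with $E=[t_-,t_+]$, $t_1=t_-$ and $t_2=t_+$. Continuous solutions which agree outside a finite set are equal.

For (iii), apply Lemma 2.5 to the functions of Lemma 2.3. There are at most $B(n)$ tuples $g$, and $g_k$ determines $G_k$ up to proportional odds. The value $G_k(t_0)$ removes this freedom. Finally, $G_X$ and $G_Y$ are recovered from
$$P(U\le t)=G_X(t)\prod_kG_k(t),\qquad P(V>t)=(1-G_Y(t))\prod_k(1-G_k(t)).\qquad ∎$$

**Remark:** Some assumption on the supports is necessary. If $Z_1<Z_2<Z_3$ almost surely, the extremes do not involve $Z_2$. If all the $Z_j$ take values in $\{0,1\}$, the law of the extremes depends on only two numbers.

## 3 Unique identifiability by maximum and minimum

**Theorem 3.1:** Suppose that $n\le2$, or that there is an open interval $J\subset I$ with the following property: any two of the $F_j$ either have proportional odds, or satisfy no nonzero polynomial relation on any open subinterval of $J$. Then in both models every alternative, suitably numbered, has the form
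$$G_j=\frac{c_jF_j}{1+(c_j-1)F_j},\qquad c_j>0,\quad 1\le j\le n. \tag{3.1}$$
Consequently:

(i) In model (B), if the common components have a known common median, all $n+2$ distributions are determined up to the order of the $Z_j$.

(ii) In model (A), the alternatives are, up to order, exactly the tuples (3.1) for which
$$\prod_{j=1}^n\bigl(1+(c_j-1)F_j(t)\bigr)=1,\qquad t\in I. \tag{3.2}$$

Note that identically distributed components are allowed.

**Proof:** Use the functions of Lemma 2.3. Since $m=n$, we have $\Delta_f=\Delta_g$. For $n=1$, setting $s=t_1$ gives $f_1=g_1$. For $n=2$ it gives $f_1f_2=g_1g_2$, and hence
$$f_1(s)f_2(t)+f_2(s)f_1(t)=g_1(s)g_2(t)+g_2(s)g_1(t).$$
This is an equality of two products of linear elements in the symmetric algebra of the span of the four functions. Unique factorization and the values at $t_2$ give $\{f_1,f_2\}=\{g_1,g_2\}$.

Now assume the condition on $J$. Among the Zariski closures of the sets $\gamma(J')$, for open intervals $J'\subset J\cap E$, choose a minimal one, $\mathcal W$. It is irreducible: if it were a union of two proper closed subsets, continuity would give a subinterval mapped into one of them. If $F_i,F_j$ have proportional odds, then $f_i=f_j$ on all of $\mathcal V$. Otherwise $f_i,f_j$ are algebraically independent on $\mathcal W$.

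Fix $j$, and let $\ell$ be the number of indices $i$ with $f_i=f_j$. Call a coordinate $u$ *dependent* if $u$ and $f_j$ are algebraically dependent on $\mathcal W$, or equivalently if $du\wedge df_j\equiv0$ there. Let $K_j$ be the set of $k$ for which $g_k$ is dependent. Let $\mathcal W'\subset\mathcal W^\circ$ be the dense Zariski open set where $du\wedge df_j\neq0$ for every coordinate $u$ which is not dependent.

Take $x\in\mathcal W'$ and $y\in\mathcal V$. Near $x$, the level set of $f_j$ in $\mathcal W'$ is a connected complex manifold. The dependent coordinates are constant on it, and the others are not. So it contains a point where each of the others differs from its value at $y$. At that point (2.4) reads
$$\ell\cdot\mathbf 1\{f_j(x)=f_j(y)\}=\#\{k\in K_j:g_k(x)=g_k(y)\}.$$
The choice $y=x$ gives $|K_j|=\ell$. Therefore, for each $k\in K_j$,
$$f_j(x)=f_j(y)\iff g_k(x)=g_k(y),\qquad x\in\mathcal W',\ y\in\mathcal V. \tag{3.3}$$

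The closure of $(f_j,g_k)(\mathcal W')$ is an irreducible plane curve. By (3.3) both its projections have degree one, so it is the graph of a Möbius map $M$. The set $f_j(\mathcal W')$ omits only finitely many complex numbers. Applying (3.3) with $y=\gamma(t)$, we get $g_k(t)=M(f_j(t))$ for all but finitely many $t\in E$. By continuity, $G_k$ and $F_j$ have proportional odds. The sets $K_j$ belonging to different functions $f_j$ are disjoint, and their sizes add up to $n$. This proves (3.1).

A known common median forces $c_j=1$, which gives (i). For (ii), let $D(t)$ be the left side of (3.2). Under (3.1),
$$\Delta_G(s,t)=\frac{c_1\cdots c_n}{D(s)D(t)}\,\Delta_F(s,t).$$
The function $D$ has limits $1$ and $c_1\cdots c_n$ at the ends of $I$. Hence $\Delta_G=\Delta_F$ if and only if $D\equiv1$. ∎

**Corollary 3.2:** Suppose that the maximum and minimum of $m$ independent random variables have the same joint law as those of $n$ independent nondegenerate normal variables. Then $m=n$, and the two families have the same distributions up to order.

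**Proof:** By analyticity, a polynomial relation between two normal distribution functions on an interval holds on $\mathbb R$. Puiseux's theorem then shows that $\log F_j-\kappa\log F_i$ is bounded as $t\to-\infty$, for some $\kappa>0$. But
$$\log F_j(t)=-\frac{(t-\mu_j)^2}{2\sigma_j^2}-\log|t|+O(1).$$
Hence $\kappa=1$ and $F_i=F_j$, so Theorem 3.1 applies.

If (3.2) holds, each factor is an entire function of finite order without zeros, and hence the exponential of a polynomial. On $\mathbb R$ it is positive and bounded away from $0$ and $\infty$. It is therefore constant, and $c_j=1$. ∎

**Example 3.3:** Take densities on $(0,1)$ proportional to $e^{\lambda_jt}$, with $\lambda_1+\lambda_2+\lambda_3=0$. Then (3.2) holds with $c_j=e^{\lambda_j}$, and (3.1) reverses the signs of the $\lambda_j$. The law of the extremes is unchanged. Joining such triples, with parameters $3^i(1,1,-2)$, shows that $B(n)\ge2^{\lfloor n/3\rfloor}$ even when order is ignored.

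## 4 Failure of identifiability for three common components

Not every alternative has the form (3.1). On $(1,2)$, consider the two triples of distribution functions
$$\Bigl(\tfrac13(t^2-1),\ \ 2(t+t^{-1}-2),\ \ \tfrac23(t-t^{-1})\Bigr),\qquad \Bigl(\tfrac49(t^2+t^{-2}-2),\ \ t-1,\ \ t-1\Bigr).$$
They give the same law of the extremes, since for both
$$\Delta(s,t)=\tfrac49(t-s)^2(t^2-s^2)(1-s^{-2}t^{-2}).$$

This example belongs to the first of the following two families. On the Riemann sphere, put
$$\phi^{c,d}(z)=\bigl(z^2+d^2z^{-2},\ \ z+cz^{-1},\ \ z-cz^{-1}\bigr). \tag{4.1}$$
On a torus $\mathbb C/\Lambda$ with a point $\omega$ of order two, put
$$\phi^{c,d}(z)=\bigl(\wp_*(z-d),\ \ \wp(z-c),\ \ \wp(z-c-\omega/2)\bigr), \tag{4.2}$$
where $\wp$ and $\wp_*$ are the Weierstrass functions of $\Lambda$ and $\Lambda+\mathbb Z\omega$.

**Theorem 4.1:** Let $n=3$, let the $F_j$ be real analytic on $I$, and let $G$ be an alternative in either model. After renumbering, either (3.1) holds, or
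$$F_j(t)=M_j\bigl(\phi_j^{c,d}(z(t))\bigr),\qquad G_j(t)=M_j'\bigl(\phi_j^{d,c}(z(t))\bigr),\qquad j=1,2,3,$$
for one of the families (4.1) and (4.2), some function $z(t)$, complex constants $c,d$ and complex Möbius maps $M_j,M_j'$. Conversely, in both models each family yields analytic triples with an alternative not of the form (3.1).

We use the following theorem of Scorza (1926); see also Bruckheimer, Bryan and Muir (1970). If a group is the union of three proper subgroups, then each has index two, any two meet in the intersection of all three, and the quotient by this intersection is the Klein four-group. Relations among subgroups like (4.3) below are familiar in the theory of curves from Kani and Rosen (1989).

**Proof:** Use the functions of Lemma 2.3. We first show that $\mathcal V$ is irreducible. By analyticity, the Zariski closure of $f(J)$ is the same irreducible variety for every open interval $J\subset E$. By continuity, each component of $\mathcal V$ contains some $\gamma(J)$, and so projects onto a dense constructible subset of that variety. Two different components would thus give $x\in\mathcal W_1^\circ\setminus\mathcal W_2$ and $y\in\mathcal W_2$ with $f(x)=f(y)$. This contradicts Lemma 2.4.

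Let $k_0\subset\mathbb C$ be a countable algebraically closed field of definition of $\mathcal V$, and let $x\in\mathcal V$ be generic over $k_0$. Identify the function field $K=k_0(\mathcal V)$ with $k_0(x)\subset\mathbb C$. In $\Gamma=\operatorname{Aut}(\mathbb C/k_0)$, let $A_j$ and $B_k$ be the stabilizers of $f_j(x)$ and $g_k(x)$. Their fixed fields are $k_0(f_j)$ and $k_0(g_k)$. Applying (2.4) to $x$ and $\sigma x$, for $\sigma\in\Gamma$, gives
$$\mathbf 1_{A_1}+\mathbf 1_{A_2}+\mathbf 1_{A_3}=\mathbf 1_{B_1}+\mathbf 1_{B_2}+\mathbf 1_{B_3}. \tag{4.3}$$
In particular $N=\bigcap A_j=\bigcap B_k$ is the stabilizer of $x$, and its fixed field is $K$.

Call one of the six groups *exceptional* if it is contained in none of the three on the other side of (4.3). Suppose that none is exceptional. A maximal one among the six then occurs on both sides and can be cancelled. No group is a union of two proper subgroups, so the same argument applies to the remaining four. Thus $A_j=B_j$ after renumbering. Hence $k_0(f_j)=k_0(g_j)$, which gives (3.1).

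Otherwise, since the argument that follows and its conclusion are symmetric in $f$ and $g$, we may suppose that $B_1$ is exceptional. It is the union of the proper subgroups $B_1\cap A_j$. By Scorza's theorem, $B_1/N$ is a Klein four-group. It acts faithfully on $K$ with fixed field $k_0(g_1)$, and its three involutions come from the subgroups $B_1\cap A_j$. So $\mathcal V$ is a curve. Let $C$ be its smooth projective model.

Each element of $B_1\setminus N$ lies in exactly one $A_j$, and hence, by (4.3), in neither $B_2$ nor $B_3$. Consequently each $A_j$ is either exceptional or a subgroup of index two in $B_1$. In the second case $f_j$ is the quotient map of $C$ by the corresponding involution.

If $B_2$ is exceptional as well, a nonexceptional $A_j$ would lie in $B_1\cap B_2=N$, which is impossible. So two exceptional groups on one side force all six to be exceptional. Three cases remain.

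*Case 1: only $B_1$ is exceptional.* Then $B_2=B_3=N$, so $g_2$ and $g_3$ have degree one and $C$ is the sphere. Choose $z$ so that the involution fixing $f_1$ is $z\mapsto-z$. Every other involution commuting with it has the form $z\mapsto c/z$. This gives (4.1) with $d=0$.

*Case 2: one group on each side is exceptional, say $A_1$ and $B_1$.* The two four-groups share the involution $\sigma$ coming from $A_1\cap B_1$. Write
$$B_1/N=\{1,\sigma,\rho,\sigma\rho\},\qquad A_1/N=\{1,\sigma,\tau,\sigma\tau\}.$$
Then $f_2,f_3,g_2,g_3$ are the quotient maps by $\rho,\sigma\rho,\tau,\sigma\tau$. The functions $f_2,f_3$ have degree two and generate $K$, so $C$ has genus at most one.

In genus zero, take $\sigma z=-z$, $\rho z=c/z$ and $\tau z=d/z$. This gives (4.1). In genus one, an involution with rational quotient has the form $z\mapsto\text{const}-z$. Hence $\rho z=2c-z$, $\tau z=2d-z$, and $\sigma=(\sigma\rho)\rho$ is a translation by a point $\omega$ of order two. This gives (4.2).

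*Case 3: all six are exceptional.* The groups $A_j\cap B_k$ give nine distinct involutions $\sigma_{jk}$. Each row and each column of this array forms a four-group with the identity. Computing $\sigma_{33}$ in two ways gives
$$\sigma_{11}\sigma_{12}\sigma_{21}\sigma_{22}=\sigma_{11}\sigma_{21}\sigma_{12}\sigma_{22}.$$
So $\sigma_{12}$ and $\sigma_{21}$ commute. By renumbering, all nine commute, and they generate a group $(\mathbb Z/2)^4$. Stabilizers of points of $C$ are cyclic. Hence different involutions have disjoint fixed sets, each a union of orbits of size $8$.

Let $p$ be the genus of $C$. The quotient by a row is rational, so by the Riemann–Hurwitz formula the involutions of a row have $2p+6$ fixed points in all. Thus $8$ divides $2p+6$. For the whole group the same formula gives
$$2p-2\ge-32+3(2p+6),$$
so $p\le3$. Hence $p=1$, and some involution has $8$ fixed points. An involution of a torus has at most four, so this case does not occur.

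*The converse.* For general $w$, the zeros in $z$ of $\Delta_{\phi^{c,d}}(w,z)$ are $w$, counted three times, together with
$$-w,\ \ \pm c/w,\ \ \pm d/w$$
for (4.1) with $cd\ne0$, or
$$w+\omega,\ \ 2c-w,\ \ 2c+\omega-w,\ \ 2d-w,\ \ 2d+\omega-w$$
for (4.2). These lists are symmetric in $c$ and $d$, and the poles do not depend on $w$. The symmetric function $\Delta_{\phi^{c,d}}/\Delta_{\phi^{d,c}}$ therefore has the form $h(w)h(z)$.

Take real $c,d,\omega$, a rectangular lattice and a general real point $z_0$. Replace each of the six functions $\phi$ by $1/(\phi-\phi(z_0))$. As in (2.3), the ratio becomes constant. On a suitable short real interval all six functions are real analytic and strictly monotone. Affine normalization turns them into distribution functions and makes the constant $1$. An analytic change of variable carries the interval to $I$. This gives examples in model (A), and adjoining the same $X,Y$ gives examples in model (B).

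For general $c,d$, the only functions of degree four are $\phi_1^{c,d}$ and $\phi_1^{d,c}$, and they have different fibres. So (3.1) fails for every numbering. ∎

## 5 Identifiability by any two order statistics

For other pairs of order statistics the product formula (2.1) is not available, but generic uniqueness survives. In this section the distribution functions are arbitrary and $n$ is known. Let $Z_{(1)}\le\dots\le Z_{(n)}$ be the order statistics.

**Theorem 5.1:** Let $1\le r<k\le n$. Suppose that $\mathbb R$ can be cut into three consecutive intervals $I_1,I_2,I_3$, on each of which $F_1,\dots,F_n$ satisfy no nonzero polynomial relation of degree at most $2n^2$. Let $G_1,\dots,G_n$ give the same law of $(Z_{(r)},Z_{(k)})$. Then, after one renumbering, $G(t)=F(t)$ at every $t$ where all the $F_j(t)$ lie in $(0,1)$. In particular $G=F$ if the $F_j$ belong to $\mathcal D$.

**Proof:** Put $q=n-k+1$, so that $r+q\le n$. Write $x^S=\prod_{i\in S}x_i$ and
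$$a_i=(-1)^{i-r}\binom{i-1}{r-1},\qquad b_i=(-1)^{i-q}\binom{i-1}{q-1},\qquad A(x)=\sum_{|S|\ge r}a_{|S|}x^S.$$
Inclusion–exclusion gives $P(Z_{(r)}\le s)=A(F(s))$ and, for $s\le t$,
$$P(Z_{(r)}\le s,\ Z_{(k)}>t)=\sum_{S\cap T=\emptyset}a_{|S|}b_{|T|}F(s)^S(1-F(t))^T. \tag{5.1}$$
Here $r\le|S|\le n-q$ and $q\le|T|\le n-r$. Indexed by $S$ and the complement of $T$, the coefficient matrix is triangular with nonzero diagonal.

By hypothesis, the kernel (5.1) on $I_1\times I_3$ has the full rank of this matrix. Hence the vectors $(G(s)^S)_S$, $s\in I_1$, span the whole space, as do the vectors $((1-G(t))^T)_T$, $t\in I_3$. Solving (5.1) linearly gives
$$G^S=P_S(F)\ \text{ on }I_1\cup I_2,\qquad (1-G)^T=Q_T(F)\ \text{ on }I_2\cup I_3. \tag{5.2}$$
The polynomials $P_S$ form a basis of the span of the $x^S$, and the $Q_T$ form a basis of the span of the $(1-x)^T$.

Given $i$, choose $j\ne i$ and sets $S,T$ avoiding $i,j$, of sizes $r-1$ and $q-1$. Put
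$$N_i=P_{S\cup i}(Q_{T\cup j}-Q_{T\cup i}),\qquad D_i=P_{S\cup i}Q_{T\cup j}-P_{S\cup j}Q_{T\cup i}.$$
By (5.2), $D_i(F)G_i=N_i(F)$ on $I_2$. Both polynomials have degree at most $2n-2$. Since $N_i\ne0$, the hypothesis gives $D_i\ne0$. Define the rational functions $y_i=N_i/D_i$. Clearing denominators in (5.2) and in $A(G)=A(F)$ produces relations of degree at most $2n^2$ on $I_2$. Therefore, identically in $x$,
$$y^S=P_S(x),\qquad(1-y)^T=Q_T(x),\qquad A(y)=A(x). \tag{5.3}$$
The same construction with the inverse changes of basis expresses $x$ rationally in $y$. So no $y_i$ is constant.

Suppose that some $y_i$ has a pole along an irreducible hypersurface in $\mathbb C^n$, and let $v$ be the order along it. Every product of $r$ distinct $y_j$ is a polynomial, so at most $r-1$ indices have $v(y_j)\le0$. Likewise at most $q-1$ indices have $v(1-y_j)\le0$. Every index is of at least one of these two kinds. Thus $n\le r+q-2$, which is false. So the $y_i$ are polynomials.

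For $|S|=n-q$, the product $y^S$ has degree at most $|S|$, so each $y_i$ has degree one. For $|S|=r$, it vanishes at the origin to order at least $r$, so $y_i(0)=0$. In the same way $y_i(1,\dots,1)=1$. The terms of degree $n$ in $A(y)=A(x)$ give $y_1\cdots y_n=x_1\cdots x_n$. Hence $y$ is a permutation of $x$.

After renumbering, (5.2) reads $G^S=F^S$ and $(1-G)^T=(1-F)^T$. Since $r,q<n$, a vector with positive entries is determined among nonnegative vectors by its products over all $r$-subsets, or over all $q$-subsets. The theorem follows. ∎

**Remark:** The hypothesis of Theorem 5.1 defines an open dense set of $n$-tuples in the uniform norm, both among all distribution functions and within $\mathcal D^n$. It is open because it asks that three determinants of monomials be nonzero at suitable points. It holds for $F_j^0=H^{\lambda_j}$, where $H\in\mathcal D$ and the $\lambda_j>0$ are rationally independent. For $(1-\varepsilon)F+\varepsilon F^0$ the corresponding determinants are nonzero polynomials in $\varepsilon$, which gives density.

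Three questions are left open. The proof of Theorem 2.2 gives no explicit value of $B(n)$. The exceptions have been listed only for three analytic components. We also do not know whether unconditional finiteness extends to other pairs of order statistics.
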